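# Odd Cycles in Reversal Patterns: Alphabet Thresholds for Characteristic Sets and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the reversal constraints of a relational pattern form an odd cycle, then the whole group of variables containing the cycle must be replaced by a single palindrome. Mousawi and Zilles exclude such odd groups from their study of positive characteristic sets. We ask what this exclusion hides, and find that every odd group costs exactly one letter. Over a non-unary alphabet $\Sigma$, the terminal-free erasing patterns with at most $k$ odd groups have positive characteristic sets if and only if $|\Sigma|\ge k+3$, in which case sets of polynomial size exist. Their inclusion problem is NP-complete if $|\Sigma|\ge k+2$, and undecidable otherwise. Over a binary alphabet, one odd group makes even equivalence undecidable, so that characteristic sets have no computable size bound, even with negative examples.

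## 1 Introduction

Patterns describe sets of strings by means of terminal symbols and variables [1, 19]. In a relational pattern [7], the words substituted for the variables must also satisfy constraints. One such constraint, motivated by folded structures in biological sequences, requires one word to be the reverse of another. For instance, let $p=x_1x_2x_3$, and let $x_2$ be in reversal relation with both $x_1$ and $x_3$. Then $p$ generates the words $ww^{rev}w$. If $x_1$ and $x_3$ are related as well, the constraints form a triangle, and $p$ generates the words $www$ in which $w$ is a palindrome.

Following Holte et al. [8], Mousawi and Zilles [13] studied whether relational pattern languages can be told apart by finite sets of positive examples, which they call *positive characteristic sets*. For the reversal relation, they consider only *reversal-friendly* patterns, i.e., patterns without odd cycles, and they introduce this restriction as a matter of convenience. They prove that inclusion between terminal-free erasing patterns of this kind is characterized by morphisms, and that positive characteristic sets do not exist over a binary alphabet. Their subsequent work [14] concerns the equal-length relation.

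Both results parallel the classical case of the equality relation. There, terminal-free erasing patterns have an NP-complete inclusion problem [5, 10], and they are learnable from positive data over three or more letters but not over two [16, 17]. With terminal symbols, inclusion is undecidable [6, 10]. Jansen et al. [9] carried this undecidability over to reversal, and left equivalence under reversal open. For terminal-free erasing patterns, equivalence is known to become undecidable when arbitrary linear length constraints are added [15].

We ask whether the exclusion of odd cycles is only a convenience. Call a group of related variables *odd* if it contains an odd cycle, and let $\varepsilon\mathcal L^k_{rev}$ be the class of erasing languages of terminal-free reversal patterns with at most $k$ odd groups. We obtain the following results for $|\Sigma|\ge2$.

(a) The class $\varepsilon\mathcal L^k_{rev}$ has positive characteristic sets if and only if $|\Sigma|\ge k+3$ (Theorem 1). Linearly many words of polynomial length then suffice, and over a finite alphabet linearly many are needed. The negative result of [13] corresponds to $k=0$ and $|\Sigma|=2$. If $k$ is unbounded, no alphabet is large enough, not even an infinite one.

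(b) If $|\Sigma|\ge k+2$, then one positive and one negative example of polynomial length suffice (Theorem 4).

(c) Inclusion in $\varepsilon\mathcal L^k_{rev}$ is NP-complete if $|\Sigma|\ge k+2$ and undecidable if $|\Sigma|\le k+1$ (Theorem 5).

(d) If $|\Sigma|=2$, equivalence in $\varepsilon\mathcal L^1_{rev}$ is undecidable (Theorem 6). This settles the binary case of the erasing equivalence problem for reversal from [9], without using terminal symbols.

As a by-product, we give a negative answer to the question from [13] whether a pattern has a telltale under reversal exactly when it has one under equality (Proposition 1).

## 2 Notation and Preliminary Results

The alphabet $\Sigma$ is finite or countably infinite, and $|\Sigma|\ge2$ throughout. The empty string is $\varepsilon$. A string $s$ has length $|s|$, and its $i$th symbol is $s[i]$. All pattern languages are erasing.

### 2.1 Characteristic Sets and Telltales

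A set $C\subseteq\Sigma^*\times\{0,1\}$ is *consistent* with a language $L$ if its words labelled $1$ lie in $L$ and its words labelled $0$ do not.

**Definition 1** ([2, 4, 13]). Let $\mathcal L=(L_i)_{i\in\mathbb N}$ be a family of languages.

1. Finite sets $C_i$ are *characteristic sets* for $\mathcal L$ if each $C_i$ is consistent with $L_i$, and $L_i=L_j$ holds whenever $C_i$ is consistent with $L_j$ and $C_j$ is consistent with $L_i$. They are *positive* if all their labels are $1$.
2. A finite set $T\subseteq L$ is a *telltale* for $L$ with respect to $\mathcal L$ if there is no $j$ with $T\subseteq L_j\subsetneq L$.

The words in a positive characteristic set form a telltale [13, proof of Proposition 1]. A family with uniformly decidable membership is learnable in the limit from positive data if and only if it has uniformly enumerable telltales [2].

### 2.2 Reversal Patterns with Odd Groups

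A *relational pattern* $(p,R)$ consists of a non-empty string $p$ of terminals and pairwise distinct variables, together with a set $R$ of pairs of distinct variables of $p$. Its language $\varepsilon L_{rev}(p,R)$ is obtained by replacing the variables with words in all ways such that related variables receive mutually reverse words.

We view $R$ as an undirected graph on the variables. Its connected components are the *groups*, and a group is *odd* if it is not bipartite. The reversal-friendly patterns, as used in [13], are those without odd groups. Their languages form the class $\varepsilon\mathcal L_{rev}$.

In a bipartite group, one side receives an arbitrary word and the other side receives its reverse. In an odd group, all variables receive the same arbitrary palindrome. This suggests the following notation, which extends that of [13].

**Definition 2.** Let $X$ and $Z$ be disjoint infinite sets of *ordinary* and *palindromic* variables. A *signed pattern* is a non-empty string over $\Sigma\cup X\cup\{x^{rev}\mid x\in X\}\cup Z$. To reverse such a string, one reverses the order of its symbols and exchanges $x$ with $x^{rev}$ for all $x\in X$. Both $x$ and $x^{rev}$ count as occurrences of $x$, with different *signs*.

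A *morphism* is a map $\phi$ on these strings (and $\varepsilon$) that fixes terminals and commutes with concatenation and reversal. It is given by its values on variables, subject only to $\phi(z)^{rev}=\phi(z)$ for $z\in Z$. A *substitution* is a morphism with values in $\Sigma^*$, and $L(\alpha)$ is the set of images of $\alpha$ under substitutions.

Clearly, $\phi(\beta)=\alpha$ implies $L(\alpha)\subseteq L(\beta)$. We write $o(\alpha)$ for the number of distinct palindromic variables in $\alpha$, and $\alpha_\varepsilon$ for the word obtained by erasing all variables. A letter is *unused* in $\alpha$ if it does not occur in $\alpha$.

Call a signed pattern *proper* if each of its palindromic variables occurs at least three times, and each repeated ordinary variable occurs with both signs. Relational patterns with $k$ odd groups correspond exactly to proper signed patterns of the same length with $o(\alpha)=k$. To recover $R$, use a complete graph for each palindromic variable and a complete bipartite graph for each ordinary one.

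Our positive results hold for all signed patterns, and our negative results for $\varepsilon\mathcal L^k_{rev}$ use only proper ones. Hence nothing changes if $R$ may contain loops or variables outside $p$.

We now adapt the segment technique of Jiang et al. [10], which also underlies [13, Lemma 1].

**Definition 3.** Let $a\ne b$ be unused in $\alpha$. The words $abab^{e+1}a$ with $e\ge1$ are *segments*, and the unused letters other than $a,b$ are *markers*. An *$N$-code* for $\alpha$ is a substitution $\theta$ with the following properties.

- For each palindromic variable $z$ of $\alpha$, the word $\theta(z)$ is a single marker.
- For each ordinary variable $x$ of $\alpha$, we have $\theta(x)=\lambda_x\mu_x\rho_x$, where $\lambda_x$ and $\rho_x$ consist of $N$ segments each, and $\mu_x$ is a possibly empty string of markers.
- No segment and no marker is used twice in these values.

An $N$-code exists if at least $o(\alpha)+2$ letters are unused. With $m$ markers and the shortest available segments, $|\theta(\alpha)|=O(N^2|\alpha|^2+m|\alpha|)$.

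**Lemma 1.** *Let $\theta$ be an $N$-code for $\alpha$. Suppose $|\beta|\le N$, every terminal of $\beta$ occurs in $\alpha$, and $\theta(\alpha)\in L(\beta)$. Then some morphism maps $\beta$ to $\alpha$.*

*Proof.* Segments and reversed segments occur in $\theta(\alpha)$ only where $\theta$ places them. Indeed, the two runs of $b$ in such an occurrence are separated by a single letter, so they belong to the same placed segment. Their lengths determine this segment and its direction. In particular, these occurrences are pairwise disjoint.

Let $h(\beta)=\theta(\alpha)$, and call the substrings $h(\beta[i])$ of $\theta(\alpha)$ the *pieces*. A segment is *intact* if each occurrence of it or its reverse lies within one piece. There are fewer than $N$ boundaries between pieces, so every $\lambda_x$ and every $\rho_x$ contains an intact segment. For each ordinary $x$, select any intact segment $s_x$ of $\theta(x)$.

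For a substring $u$ of $\theta(\alpha)$ or of its reverse, define $D(u)$ as follows. Replace each complete occurrence of $s_x$ by $x$, each complete occurrence of $s_x^{rev}$ by $x^{rev}$, and each marker $\theta(z)$ by $z$. Keep the terminals of $\alpha$, and delete everything else.

Since $D(u^{rev})=D(u)^{rev}$, the assignment $\phi(v)=D(h(v))$ defines a morphism. Since the selected segments are intact, $\phi(\beta)=D(\theta(\alpha))=\alpha$. ∎

**Lemma 2.** *Suppose at least $o(\alpha)+2$ letters are unused in $\alpha$. Then, for every $\beta$, we have $L(\alpha)\subseteq L(\beta)$ if and only if some morphism maps $\beta$ to $\alpha$.*

*Proof.* If $L(\alpha)\subseteq L(\beta)$, then $\alpha_\varepsilon\in L(\beta)$, so all terminals of $\beta$ occur in $\alpha$. Now apply Lemma 1 to a $|\beta|$-code. The converse was noted above. ∎

For the equality relation, a criterion with two unused letters is due to Ohlebusch and Ukkonen [20].

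## 3 Characteristic Sets

The main result of this section is the following threshold.

**Theorem 1.** *For every $k\in\mathbb N$, the following statements are equivalent.*

1. *$|\Sigma|\ge k+3$.*
2. *$\varepsilon\mathcal L^k_{rev}$ has positive characteristic sets of polynomial size.*
3. *$\varepsilon\mathcal L^k_{rev}$ has positive characteristic sets.*
4. *$\varepsilon\mathcal L^k_{rev}$ is learnable in the limit from positive data.*

In view of Section 2.1, this follows from Theorems 2 and 3, which treat the two sides of the threshold.

### 3.1 Alphabets of Size at Least $k+3$

The positive result allows terminal symbols. In particular, over an infinite alphabet it covers the entire class $\varepsilon\mathcal L_{rev}$.

**Theorem 2.** *Consider the signed patterns $\alpha$ with $o(\alpha)\le k$ in which at least $k+3$ letters are unused. Their languages have positive characteristic sets that can be computed from the patterns. For $|\alpha|=n$, the set contains at most $n+2$ words, each of length $O(n^4+kn)$.*

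As in Reidenbach's treatment of the equality relation [17], we use a marker in the middle of a coded variable to find a variable that occurs nowhere else. The new difficulty is that the variable found in this way may be palindromic. We need two lemmas.

Call $\alpha$ *reduced* if deleting all occurrences of any one of its variables changes its language.

**Lemma 3.** *Let $\alpha$ be reduced, let $\theta$ be an $|\alpha|$-code for $\alpha$, and let $h$ be a substitution with $h(\alpha)=\theta(\alpha)$. Then, for every variable $v$ of $\alpha$, the words $h(v)$ and $\theta(v)$ contain the same sequence of markers.*

*Proof.* Let $\phi$ be any morphism with $\phi(\alpha)=\alpha$. If $\phi$ erased a variable, then deleting this variable would give a pattern $\alpha'$ with $\phi(\alpha')=\alpha$, and hence with $L(\alpha')=L(\alpha)$. So $\phi$ erases no variable. Comparing lengths gives $\phi(\alpha[i])=\alpha[i]$ for all $i$.

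Apply this to the proof of Lemma 1 with $\beta=\alpha$. For every selection of intact segments, each piece contributes exactly one symbol to $D(\theta(\alpha))$. The $i$th symbol stems from an occurrence inside $\theta(\alpha[i])$, and this occurrence therefore lies in the $i$th piece.

If $\alpha[i]$ is palindromic, its marker thus lies in the $i$th piece. If $\alpha[i]\in\{x,x^{rev}\}$, select $s_x$ once from $\lambda_x$ and once from $\rho_x$. The $i$th piece contains both of the corresponding occurrences, and hence all markers between them. So every marker occurrence in $\theta(\alpha[i])$ lies in the $i$th piece, for all $i$. ∎

Let $\phi(\alpha)=\beta$. A variable of $\beta$ is *private* to a variable $v$ of $\alpha$ if it occurs exactly once in $\phi(v)$, and does not occur in $\phi(v')$ for any other variable $v'$ of $\alpha$.

**Lemma 4.** *Let $\phi(\alpha)=\beta$, where all values $\phi(v)$ are terminal-free. Suppose every variable $v$ of $\alpha$ has a private variable, which is ordinary whenever $v$ is ordinary. Then $L(\alpha)=L(\beta)$.*

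*Proof.* Choose one such private variable for each $v$, and map it to $v$ or $v^{rev}$ according to its sign in $\phi(v)$. Erase all other variables. This defines a morphism that maps $\beta$ to $\alpha$. ∎

*Proof of Theorem 2.* By Lemma 2, we can effectively delete variables until the pattern is reduced. So let $\alpha$ be reduced.

Let $\theta_0$ be an $|\alpha|$-code in which all $\mu_x$ are empty. For each ordinary variable $x$, obtain $\theta_x$ from $\theta_0$ by letting $\mu_x$ consist of $k+1-o(\alpha)$ further markers. Thus $\theta_x$ uses exactly $k+1$ markers. Put

$$T(\alpha)=\{\alpha_\varepsilon,\ \theta_0(\alpha)\}\cup\{\theta_x(\alpha)\mid x\text{ an ordinary variable of }\alpha\}.$$

*Claim.* If $o(\beta)\le k$ and $T(\alpha)\subseteq L(\beta)\subseteq L(\alpha)$, then $L(\beta)=L(\alpha)$.

*Proof of Claim.* Each of $\alpha_\varepsilon$ and $\beta_\varepsilon$ is a subsequence of the other, so they are equal. By Lemma 2, there is a morphism $\phi$ with $\phi(\alpha)=\beta$. Counting terminals shows that all $\phi(v)$ are terminal-free.

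Let $\theta$ be one of our codes, and let $g(\beta)=\theta(\alpha)$. Apply Lemma 3 to $g\circ\phi$. A marker $c$ of $\theta(v)$ then occurs exactly once in $g(\phi(v))$, and in no other $g(\phi(v'))$. Hence there is a variable $u_c$, private to $v$, such that $c$ occurs exactly once in $g(u_c)$. Taking $\theta=\theta_0$ gives a private variable for every palindromic $v$.

Moreover, any variable private to a palindromic $v$ is itself palindromic. This is because it occurs once in $\phi(v)=\phi(v)^{rev}$, so it stands in the middle and equals its own reverse.

Now take $\theta=\theta_x$. If $u_c$ is palindromic, then $c$ is the middle letter of $g(u_c)$. So a palindromic variable can be $u_c$ for only one marker $c$. As there are $k+1$ markers and $o(\beta)\le k$, some $u_c$ is ordinary. By the previous paragraph, this marker $c$ lies in $\mu_x$. Thus $x$ has an ordinary private variable, and Lemma 4 applies. ∎ *(Claim.)*

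Finally, let $\alpha$ and $\beta$ be reduced patterns of our class with $T(\alpha)\subseteq L(\beta)$ and $T(\beta)\subseteq L(\alpha)$. Assume $|\beta|\le|\alpha|$. Since $\alpha_\varepsilon$ and $\theta_0(\alpha)$ lie in $L(\beta)$, Lemma 1 yields $L(\alpha)\subseteq L(\beta)$. The claim, with the roles of the two patterns exchanged, gives equality. So the sets $T(\alpha)\times\{1\}$ are characteristic sets. ∎

### 3.2 Alphabets of Size at Most $k+2$

Let $\tau(u)=uu^{rev}u$, and consider the reversal-friendly patterns $\pi_m=\tau(x_1)\cdots\tau(x_m)$. The same construction gives the lower side of the threshold and two further bounds.

**Theorem 3.**

1. *If $|\Sigma|\le k+2$, then $L(\pi_3)$ has no telltale with respect to $\varepsilon\mathcal L^k_{rev}$.*
2. *For every $\Sigma$, the language $L(\pi_1)$ has no telltale with respect to $\bigcup_k\varepsilon\mathcal L^k_{rev}$.*
3. *If $\Sigma$ is finite, every telltale for $L(\pi_m)$ with respect to $\varepsilon\mathcal L^k_{rev}$ has at least $(k+1)m/|\Sigma|$ words.*

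Given a substitution $h$, call a letter *solitary at $x_i$* if it occurs exactly once in $h(x_1)\cdots h(x_m)$, and this occurrence lies in $h(x_i)$. The next lemma extends Reidenbach's method of turning sample words into a pattern [16].

**Lemma 5.** *Fix $i\le m$. Let $h_1,\dots,h_n$ be substitutions, each with at most $k$ letters solitary at $x_i$. Then there is a proper terminal-free $\beta$ with $o(\beta)\le k$ and*

$$\{h_1(\pi_m),\dots,h_n(\pi_m)\}\subseteq L(\beta)\subsetneq L(\pi_m).$$

*Proof.* To ensure that $\beta$ is non-empty, add to the list a substitution that maps $x_1$ to the square of a letter and erases the other variables. For a word $u$, let $u^{(t)}$ result from replacing every letter $c$ by an ordinary variable $y_{t,c}$. For $l\ne i$, put

$$B_l=h_1(x_l)^{(1)}\cdots h_n(x_l)^{(n)}.$$

Write $h_t(x_i)=u_{t,0}c_{t,1}u_{t,1}\cdots c_{t,r_t}u_{t,r_t}$, where $c_{t,1},\dots,c_{t,r_t}$ are the letters solitary at $x_i$. Let $u_{t,j}=\varepsilon$ for $r_t<j\le k$. With palindromic variables $z_1,\dots,z_k$, define

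$$V_j=u_{1,j}^{(1)}\cdots u_{n,j}^{(n)},\qquad B_i=V_0z_1V_1\cdots z_kV_k,\qquad \beta=\tau(B_1)\cdots\tau(B_m).$$

The pattern $\beta$ is proper and is a morphic image of $\pi_m$. It generates $h_t(\pi_m)$ if we substitute $c$ for $y_{t,c}$ and $c_{t,j}$ for $z_j$ $(j\le r_t)$, and erase all other variables.

Suppose $L(\beta)=L(\pi_m)$. Since $o(\pi_m)=0$, Lemma 2 gives a morphism $\psi$ with $\psi(\beta)=\pi_m$. In $\tau(u)$, the first symbol of $u$ recurs at distance $2|u|$. In $\pi_m$, any two occurrences of a variable are at distance at most $2$. Hence $|\psi(B_l)|\le1$ for all $l$, and comparing lengths yields $\psi(B_l)=x_l$.

Consequently, some variable of $B_i$ is mapped to $x_i$, and this variable occurs only once in $B_1\cdots B_m$. Each $y_{t,c}$ in $B_i$ occurs there at least twice, since $c$ is not solitary. So the variable is some $z_j$. This is impossible because $x_i^{rev}\ne x_i$. ∎

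*Proof of Theorem 3.* For Statement 1, suppose $h$ has at least $k+1\ge|\Sigma|-1$ letters solitary at $x_1$. Then $h(x_2)$ and $h(x_3)$ are powers of one letter. Hence the substitution

$$x_1\mapsto\varepsilon,\qquad x_2\mapsto h(x_1),\qquad x_3\mapsto h(x_2)h(x_3)$$

generates the same word, and it has no letter solitary at $x_1$. Thus Lemma 5 applies to every finite subset of $L(\pi_3)$.

For Statement 2, apply Lemma 5 with $k$ at least the length of the longest word in the given finite set.

For Statement 3, fix one substitution for each word of the telltale. By Lemma 5, for every $i$, one of these has at least $k+1$ letters solitary at $x_i$. A single substitution can have this property for at most $|\Sigma|/(k+1)$ indices $i$. ∎

The same tools answer a question from the conclusions of [13].

**Proposition 1.** *Over $\Sigma=\{a,b\}$, there is a reversal-friendly $(p,R)$ whose language under reversal has a telltale with respect to $\varepsilon\mathcal L_{rev}$, while its language under equality has none with respect to the classical erasing pattern languages.*

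*Proof.* Take nine variables, forming three consecutive groups of three. Let each group be a path, whose centre is the third, fifth, and seventh variable, respectively.

Under equality, the pattern is $x_1^3x_2^3x_3^3$. For $k=0$, the proofs of Lemma 5 and Theorem 3(1) also work with $\tau(u)=uuu$, and then produce a classical pattern $\beta$. So no telltale exists.

Under reversal, the pattern is $\alpha=x_1x_1x_1^{rev}\,x_2x_2^{rev}x_2\,x_3^{rev}x_3x_3$. Let

$$T=\{\varepsilon,\ ababba,\ abbaab,\ baabab\}.$$

None of these words starts with three equal letters. So a substitution generating one of the non-empty ones maps one variable to $ab$ or $ba$ and erases the others. The six such substitutions generate distinct words. Thus the $i$th non-empty word arises only from $x_i\mapsto ab$.

Let $o(\beta)=0$ and $T\subseteq L(\beta)\subseteq L(\alpha)$. Then $\beta$ is terminal-free, and $\beta=\phi(\alpha)$ by Lemma 2. As in the proof of Theorem 2, the letter $a$ in the $i$th non-empty word yields a variable private to $x_i$. Lemma 4 gives $L(\beta)=L(\alpha)$. ∎

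A few negative examples are known to increase learning power considerably [3, 12]. At the boundary $|\Sigma|=k+2$, a single one is enough.

**Theorem 4.** *If $|\Sigma|\ge k+2$, then $\varepsilon\mathcal L^k_{rev}$ has characteristic sets consisting of one positive and at most one negative example. For a pattern of length $n$, both have length $O(n^4)$.*

*Proof.* Represent each language by one shortest pattern of the class. For a representative $\alpha$, let $t_\alpha$ be its image under an $|\alpha|$-code with all $\mu_x$ empty. By Lemma 1,

$$|\beta|\le|\alpha|\ \text{ and }\ t_\alpha\in L(\beta)\quad\text{imply}\quad L(\alpha)\subseteq L(\beta).\tag{1}$$

Let $U(\alpha)$ be the set of representatives $\beta$ with $t_\beta\in L(\alpha)\subsetneq L(\beta)$. By (1), all of them are shorter than $\alpha$.

If $U(\alpha)\ne\emptyset$, let $\beta^*$ be a longest member. For every $\beta\in U(\alpha)$ we have $t_{\beta^*}\in L(\beta)$, and hence $L(\beta^*)\subseteq L(\beta)$ by (1). Let $f_\alpha$ be the image of $\beta^*$ under an $|\alpha|$-code with all $\mu_x$ empty. Then $f_\alpha\in L(\beta)$ for all $\beta\in U(\alpha)$, while $f_\alpha\notin L(\alpha)$ by Lemma 1.

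Let $C_\alpha$ consist of $(t_\alpha,1)$ and, if defined, $(f_\alpha,0)$. Suppose that $\alpha\ne\beta$ are representatives with $|\beta|\le|\alpha|$, and that each of $C_\alpha,C_\beta$ is consistent with the other language. Then (1) gives $\beta\in U(\alpha)$. So $f_\alpha\in L(\beta)$, which contradicts the consistency of $C_\alpha$ with $L(\beta)$. ∎

## 4 Inclusion and Equivalence

Lemma 2 reserves one letter for each odd group and two for segments. We now show that, with one letter fewer, no algorithm can take its place.

### 4.1 Alphabets of Size at Most $k+1$

**Theorem 5.** *Fix $\Sigma$ and $k$. Consider the problem whether $L(\alpha)\subseteq L(\beta)$, for proper terminal-free $\alpha,\beta$ with $o(\alpha),o(\beta)\le k$.*

1. *If $|\Sigma|\ge k+2$, the problem is NP-complete.*
2. *If $|\Sigma|\le k+1$, it is undecidable, even when $o(\beta)=0$.*

We use the theorem of Freydenberger and Reidenbach [6]: over every fixed finite alphabet with at least two letters, inclusion of classical erasing pattern languages is undecidable. In our notation, a classical pattern is a signed pattern without reversed or palindromic variables.

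Simulating terminals by variables is an idea used by Saarela [18] and by Nowotka and Wiedenhöft [15]. They prevent these variables from vanishing by means of non-erasing substitutions or length constraints. We use the middle letters of palindromes instead.

Let $\Sigma=\{a_1,\dots,a_q\}$, $a=a_1$, and $b=a_2$. For strings $u_1,\dots,u_{q+2}$, define

$$F(u_1,\dots,u_{q+2})=GG^{rev},\qquad\text{where }G=u_1^3\cdots u_{q+2}^3.$$

Morphisms act on $F$ entry by entry, and every signed pattern of this form is proper.

**Lemma 6.** *For every word $w$ that begins with $b$, there is a word $t$ with the following property. If $F(a_1,\dots,a_q,t,w)=F(\mathbf u_1)\cdots F(\mathbf u_r)$ for tuples of words $\mathbf u_1,\dots,\mathbf u_r$, then one of these tuples is $(a_1,\dots,a_q,t,w)$.*

*Proof.* Choose $t\in aab(ab)^*$ with $|t|\ge2|w|+2q+3$. The word $t^3$ has no three equal consecutive letters, and it contains $aa$ only at the start of each copy of $t$. Put

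$$W=F(a_1,\dots,a_q,t,w)=a_1^3\cdots a_q^3\;t^3\;w^3\,(w^{rev})^3\,(t^{rev})^3\;a_q^3\cdots a_1^3.$$

Every cube $u^3$ in $W$ satisfies $|u|\le2(q+|t|+|w|)\le3|t|-3$. For $1\le i\le q+1$, let $W_i$ result from deleting the first $3(i-1)$ letters of $W$.

*Claim.* If $u\ne\varepsilon$ and $u^3$ is a prefix of $W_i$, then $u=a_i$ in case $i\le q$, and $u=t$ in case $i=q+1$.

*Proof of Claim.* Let $i\le q$. The fourth letter of $W_i$ differs from $a_i$, so $|u|\ne2$. If $|u|\ge3$, the second copy of $u$ yields a second occurrence of $a_i^3$ within $a_i^3\cdots a_q^3t^3$. There is no such occurrence, so $u=a_i$.

The word $W_{q+1}$ begins with $aab$, so here $u$ begins with $aa$. The start of the second copy of $u$ then shows that $u\in\{t,t^2\}$. As $t^3$ is followed by $b$, we get $u=t$. ∎ *(Claim.)*

Consider the first tuple with a non-empty entry, and let $v_1,\dots,v_s$ be its non-empty entries, in order. Then $W$ begins with

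$$v_1^3\cdots v_s^3\,(v_s^{rev})^3\cdots(v_1^{rev})^3.$$

If $s\le q$, the claim gives $v_s=a_s$. It also gives $v_s^{rev}=a_{s+1}$ if $s<q$, and $v_s^{rev}=t$ if $s=q$, a contradiction in either case. So $s\ge q+1$, and $(v_1,\dots,v_{q+1})=(a_1,\dots,a_q,t)$.

Put $v=v_{q+2}$ if $s=q+2$, and $v=\varepsilon$ otherwise. Then $|v|\le|w|$, and $v^3(v^{rev})^3(t^{rev})^3a_q^3$ is a prefix of $w^3(w^{rev})^3(t^{rev})^3a_q^3$. If $|v|<|w|$, then

$$6|w|\le6|v|+3|t|\le6|w|+3|t|-3.$$

The final $a_q^3$ of the first word would thus lie inside the substring $(t^{rev})^3$ of the second, which is impossible. Hence $v=w$. ∎

*Proof of Theorem 5.* In Statement 1, membership in NP follows from Lemma 2. Inclusion is NP-hard for classical terminal-free erasing patterns $\gamma,\delta$ [5, 10]. As in [9], we pass to $\gamma\gamma^{rev}$ and $\delta\delta^{rev}$, which are proper and preserve the answer.

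For Statement 2, let $\gamma,\delta$ be classical patterns over $\Sigma$. Prepending $b$ to both, we may assume that they begin with $b$. Write $\gamma[u_1,\dots,u_q]$ for the result of replacing each terminal $a_i$ by $u_i$. With new palindromic variables $z_i$ and new ordinary variables $y,y'$, put

$$\alpha=F\bigl(z_1,\dots,z_{q-1},\,y,\,y',\,\gamma[z_1,\dots,z_{q-1},y]\bigr).$$

Then $o(\alpha)=q-1\le k$.

A *test* is a $(q+2)$-tuple of terminal-free strings without palindromic variables. A tuple of words *passes* the test if it is the image of the test under a substitution. We use the following tests, in which every unspecified entry is a new variable.

- (A) For $1\le i\le q$: entry $i$ is $x_1x_1^{rev}x_2^3$.
- (B) For distinct $i,j\le q$: entry $i$ is $x_1x_2x_1^{rev}$, and entry $j$ is $x_3x_2x_4$.
- (C) The tuple $(x_1,\dots,x_{q+1},\delta[x_1,\dots,x_q])$, where no $x_i$ occurs in $\delta$.

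Rename the variables so that different tests share none. Let $\beta$ be the concatenation of the strings $F(\mathbf t)$ over all tests $\mathbf t$. If a tuple $\mathbf u$ passes some test, then $F(\mathbf u)\in L(\beta)$, since the other tests can be erased.

*Claim.* Let $u_1,\dots,u_{q-1}$ be palindromes. Then $(u_1,\dots,u_{q+2})$ fails all tests (A) and (B) if and only if $(u_1,\dots,u_q)$ is a permutation of $(a_1,\dots,a_q)$.

*Proof of Claim.* Pairwise distinct letters clearly fail these tests. Conversely, suppose all these tests fail. Note that (A) accepts all palindromes of even length, as well as all powers of a letter except those of length $1$.

So, for $i<q$, the word $u_i$ has a middle letter $c_i$. By (B), $c_i$ occurs in no other $u_j$ with $j\le q$. Hence $c_1,\dots,c_{q-1}$ are distinct, and $u_q$ is a power of the remaining letter $c_q$. By (A), $u_q=c_q$. By (B), $c_q$ occurs in none of $u_1,\dots,u_{q-1}$. Thus each $u_i$ is a power of $c_i$, and (A) gives $u_i=c_i$. ∎ *(Claim.)*

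Suppose $L(\gamma)\subseteq L(\delta)$. Let $\mathbf u$ be the image of the tuple defining $\alpha$ under a substitution. If $\mathbf u$ fails all tests (A) and (B), then $a_i\mapsto u_i$ defines a permutation $\kappa$ of $\Sigma$. In this case $u_{q+2}\in\kappa(L(\gamma))\subseteq\kappa(L(\delta))$, so $\mathbf u$ passes (C). Hence $L(\alpha)\subseteq L(\beta)$.

Conversely, suppose $L(\alpha)\subseteq L(\beta)$, and let $w\in L(\gamma)$. Choose $t$ by Lemma 6. The word $F(a_1,\dots,a_q,t,w)$ lies in $L(\alpha)$, and hence in $L(\beta)$. By Lemma 6, the tuple $(a_1,\dots,a_q,t,w)$ passes a test. By the claim, this test is (C), and so $w\in L(\delta)$. ∎

### 4.2 Binary Alphabets

From now on, $\Sigma=\{a,b\}$. Without odd groups, two short examples suffice by Theorem 4. One odd group changes this completely.

**Theorem 6.** *It is undecidable whether $L(\alpha)=L(\beta)$, for proper terminal-free $\alpha,\beta$ with $o(\alpha)=o(\beta)=1$.*

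**Corollary 1.** *For $k\ge1$, the class $\varepsilon\mathcal L^k_{rev}$ has no characteristic sets whose word lengths are bounded by a computable function of the pattern length, even when negative examples are allowed.*

*Proof.* We argue as in [4]. Two distinct languages differ on a word in one of their two characteristic sets. A computable bound would therefore reduce equivalence to finitely many membership tests. ∎

As in [6, 10], the proof of Theorem 6 starts from a list of ways in which a word can fail to encode a computation. A *filter* is a triple $(\lambda,\mu,\rho)$, where $\lambda,\rho\in\Sigma^*$ and $\mu$ is either empty or a signed pattern with $o(\mu)=0$. It *catches* the words in $\lambda\,\Sigma^*L(\mu)\,\Sigma^*\rho$, where $L(\varepsilon)=\{\varepsilon\}$. The following lemma is proved in the appendix.

**Lemma 7.** *There is an undecidable problem from whose instances one can compute finite lists of filters with the following properties.*

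1. *For a negative instance, every non-empty word is caught by some filter.*
2. *For a positive instance, some word $w_0$ is caught by no filter, begins with $a$, ends with $b$, and does not contain $aa$.*

The idea of the reduction is as follows. The pattern $\beta$ imitates $\alpha$ directly, except when a certain variable $x$ has to produce exactly one letter. In that case, $\beta$ may be forced to switch on a filter. This requires letters that degenerate substitutions do not supply. We arrange that, for those substitutions, the palindromic variable can be absorbed by other variables, so that $x$ is no longer needed.

*Proof of Theorem 6.* Let $(\lambda_j,\mu_j,\rho_j)$, $1\le j\le r$, be the filters from Lemma 7. We assume that their variables are pairwise disjoint and distinct from all variables named below. The variable $z$ is palindromic, and all others are ordinary.

Let $\mathcal Q_0$ be the list with the single entry $fzf^{rev}$. For $i=1,2,3$, obtain $\mathcal Q_i$ by replacing each entry $Q$ of $\mathcal Q_{i-1}$ with the two entries

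$$t_Q\,D_i\,Q\qquad\text{and}\qquad t_Q\,D_i^{rev}\,Q.$$

Here $D_i$ is one new variable, and $t_Q$ is a new variable for each $Q$. Let $C_1,\dots,C_8$ be the entries of $\mathcal Q_3$, and let $C_9=xzx'$. With $S=y_2y_1^3y_2$, define

$$\alpha=F(y_1,\ y_2,\ y_3,\ SC_1SC_2\cdots SC_9).$$

Let $\beta=\phi(\alpha)$, where $\phi$ changes only the following four variables:

$$
\begin{aligned}
\phi(x)&=E_1\,B_0B_1\cdots B_{r+1},\\
\phi(D_1)&=\prod_{j=1}^r\lambda_j[A_j,B_j]\ \cdot\ x_0\ \cdot\ \prod_{j=1}^r\mu_j[A_j,B_j]\ \cdot\ x_1\ \cdot\ \prod_{j=1}^r\rho_j[A_j,B_j],\\
\phi(D_2)&=E_2\,B_0\,(A_1B_1)\cdots(A_rB_r)\,(A_{r+1}B_{r+1})\,x_2,\\
\phi(D_3)&=E_3\,B_{r+1}\,(A_rB_r)\cdots(A_1B_1)\,(A_0B_0)\,x_3.
\end{aligned}
$$

The symbols $A_j,B_j,x_0,\dots,x_3$ are new variables, and $E_i=e_i^2(e_i')^3$ with new variables $e_i,e_i'$. The string $E_i$ generates no word of length $1$, but it generates every other power of a letter.

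Both patterns are proper and terminal-free, and $L(\beta)\subseteq L(\alpha)$. The theorem now follows from two claims.

*Claim 1.* For a negative instance, $L(\alpha)\subseteq L(\beta)$.

*Claim 2.* For a positive instance, $L(\alpha)\not\subseteq L(\beta)$.

*Proof of Claim 1.* Let $h$ be a substitution for $\alpha$. We may modify $h$ as long as the values of $y_1,y_2,y_3,C_1,\dots,C_9$ are preserved. It then suffices to generate $h(x),h(D_1),h(D_2),h(D_3)$ simultaneously from their images under $\phi$. Below, all new variables not mentioned are erased.

If $h(x)$ is a power of a letter and $|h(x)|\ne1$, we generate it by $E_1$, and we generate each $h(D_i)$ by $x_i$. Call this the *easy case*. It includes $h(x)=\varepsilon$.

First suppose that some $h(D_i)$ is a palindrome. For each entry $Q$ of $\mathcal Q_{i-1}$, give $t_Q$ the old value of $t_QD_iQ$. Give $x'$ the old value of $xzx'$. Then erase $x$, $D_i$, and all variables of $\mathcal Q_{i-1}$, including $z$. This preserves the values of $C_9$ and of the entries of $\mathcal Q_i$, and hence also those of $\mathcal Q_3$. We have reached the easy case.

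So assume that no $h(D_i)$ is a palindrome. Then each of them contains both letters. Write $h(z)=vcv^{rev}$ with $|c|\le1$. Append $v$ to the value of $f$, and give $z$ the value $c$. It remains to split the old value of $C_9$, which contains $c$.

If $c=\varepsilon$, give all of it to $x'$ and erase $x$. Otherwise we may assume $c=a$, since both languages are invariant under exchanging $a$ and $b$. Split the value of $C_9$ at its first $a$, so that $h(x)\in b^*$. We are now in the easy case unless $h(x)=b$.

So let $h(x)=b$. For $i=2,3$, write $h(D_i)=a^{n_i}bw_i$, and give $x_i$ the value $w_i$.

- If $n_2\ne1$, let $B_0$, $A_0$, $E_2$, $x_1$ generate $b$, $a^{n_3}$, $a^{n_2}$, $h(D_1)$, respectively.
- If $n_2=1$ and $n_3\ne1$, let $B_{r+1}$, $A_{r+1}$, $E_3$, $x_1$ generate $b$, $a$, $a^{n_3}$, $h(D_1)$, respectively.
- If $n_2=n_3=1$, choose a filter $j$ that catches $h(D_1)$. Let $A_j,B_j$ generate $a,b$. Then use $x_0$, $x_1$, and the variables of $\mu_j$ to generate $h(D_1)$.

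In each case, all four values are generated. ∎ *(Claim 1.)*

*Proof of Claim 2.* Define $h$ by

$$h(y_1)=h(z)=a,\qquad h(y_2)=h(x)=b,\qquad h(D_1)=w_0,\qquad h(D_2)=h(D_3)=ab,$$

and erase $f$, $x'$, and all $t_Q$. The word $w=h(SC_1\cdots SC_9)$ begins with $b$. Let $h(y_3)$ be the word $t$ that Lemma 6 provides for $w$.

Suppose $h(\alpha)=g(\beta)$ for a substitution $g$, and put $h'=g\circ\phi$. By Lemma 6, $h'(S)=baaab$ and $h'(SC_1\cdots SC_9)=w$. No $h(C_i)$ contains $aaa$, so $w$ has exactly nine occurrences of $aaa$. Therefore $h'(C_i)=h(C_i)$ for all $i$.

We next recover the values of the $D_i$. Let $d$ be a word that begins with $a$ and ends with $b$. We show that

$$ud'v'=dv\ \text{ and }\ u(d')^{rev}v'=d^{rev}v\quad\text{imply}\quad u=\varepsilon,\ d'=d,\ v'=v.\tag{2}$$

The words $dv$ and $d^{rev}v$ differ in positions $1$ and $|d|$. So $u=\varepsilon$ and $|d'|\ge|d|$. If $|d'|>|d|$, then $d'$ and $(d')^{rev}$ end with the same letter of $v$. They would then begin with the same letter too, which they do not. This proves (2).

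Applying (2) to $\mathcal Q_3,\mathcal Q_2,\mathcal Q_1$ in turn gives $h'(D_i)=h(D_i)$ for all $i$, as well as $h'(fzf^{rev})=a$. Thus $h'(z)=a$, and $h'(C_9)=ba$ forces $h'(x)=b$. By the form of $\phi(x)$, exactly one $B_j$ is non-empty under $g$, and $g(B_j)=b$.

Since $g(\phi(D_2))=ab$, we have $g(A_i)=a$ for some $i$ with $1\le i\le j$, and all other variables among $A_1,\dots,A_{r+1}$ are erased. Since $g(\phi(D_3))=ab$, we also have $g(A_{i'})=a$ for some $i'$ with $j\le i'\le r$. Hence $i=j=i'$ and $1\le j\le r$.

So $(A_j,B_j)$ receives $(a,b)$, and all other pairs in $\phi(D_1)$ are erased. It follows that

$$w_0=g(\phi(D_1))\in\lambda_j\,\Sigma^*L(\mu_j)\,\Sigma^*\rho_j,$$

contrary to the choice of $w_0$. This proves Claim 2, and with it the theorem. ∎

## 5 Conclusions

For terminal-free erasing patterns, reversal-friendliness is a substantial restriction. Each odd group raises two thresholds by exactly one letter: the alphabet size needed for learning from positive data, and the alphabet size needed for deciding inclusion. Over a binary alphabet, the first odd group separates characteristic sets of two short words from characteristic sets with no computable size bound.

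We have not determined whether equivalence is decidable when $3\le|\Sigma|\le k+1$, nor whether small characteristic sets with negative examples exist in this range. The proof of Theorem 6 uses the fact that a word missing one letter is a power of the other, and so it does not extend directly to larger alphabets.

## References

[1] D. Angluin. Finding patterns common to a set of strings. *J. Comput. Syst. Sci.* 21, 1980.

[2] D. Angluin. Inductive inference of formal languages from positive data. *Inform. Control* 45, 1980.

[3] G. Baliga, J. Case, S. Jain. Language learning with some negative information. *J. Comput. Syst. Sci.* 51, 1995.

[4] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Mach. Learn.* 27, 1997.

[5] A. Ehrenfeucht, G. Rozenberg. Finding a homomorphism between two words is NP-complete. *Inform. Process. Lett.* 9, 1979.

[6] D. D. Freydenberger, D. Reidenbach. Bad news on decision problems for patterns. *Inform. Comput.* 208, 2010.

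[7] M. Geilke, S. Zilles. Learning relational patterns. *ALT*, 2011.

[8] R. C. Holte, S. M. Mousawi, S. Zilles. Distinguishing relational pattern languages with a small number of short strings. *ALT*, 2022.

[9] K. Jansen, D. Nowotka, L. Pirotton, C. Wambsganz, M. Wiedenhöft. An analysis of decision problems for relational pattern languages under various constraints. arXiv:2512.07476.

[10] T. Jiang, A. Salomaa, K. Salomaa, S. Yu. Decision problems for patterns. *J. Comput. Syst. Sci.* 50, 1995.

[11] M. Minsky. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Ann. Math.* 74, 1961.

[12] T. Motoki. Inductive inference from all positive and some negative data. *Inform. Process. Lett.* 39, 1991.

[13] S. M. Mousawi, S. Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039.

[14] S. M. Mousawi, S. Zilles. Learning erasing equal-length relational pattern languages in the limit from positive data over binary alphabets. arXiv:2610.39156.

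[15] D. Nowotka, M. Wiedenhöft. The equivalence problem of E-pattern languages with length constraints is undecidable. *CPM*, 2025.

[16] D. Reidenbach. A non-learnable class of E-pattern languages. *Theoret. Comput. Sci.* 350, 2006.

[17] D. Reidenbach. Discontinuities in pattern inference. *Theoret. Comput. Sci.* 397, 2008.

[18] A. Saarela. Hardness results for constant-free pattern languages and word equations. *ICALP*, 2020.

[19] T. Shinohara. Polynomial time inference of extended regular pattern languages. *RIMS Symposia on Software Science and Engineering*, 1982.

[20] E. Ohlebusch, E. Ukkonen. On the equivalence problem for E-pattern languages. *Theoret. Comput. Sci.* 186, 1997.

[21] E. L. Post. Formal reductions of the general combinatorial decision problem. *Amer. J. Math.* 65, 1943.

## Appendix A: Proof of Lemma 7

A *normal system* over a finite alphabet $\Gamma$ has finitely many rules $(\ell_i,r_i)\in\Gamma^+\times\Gamma^*$. Rule $i$ rewrites $\ell_ix$ to $xr_i$, for any $x\in\Gamma^*$. Given such a system and words $u,v$, it is undecidable whether $v$ can be derived from $u$ [11, 21]. We first encode derivations over a larger alphabet, using the standard device of alternating words with their reverses.

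Let $\Delta$ consist of $\Gamma$ and new symbols $\triangleright,\triangleleft,\diamond,\bullet$, and $\#_i$ for each rule $i$. Call $\triangleright$ and $\diamond$ *openers*, and call $\triangleleft$ and the $\#_i$ *closers*. Put $c_i=\#_i\bullet r_i^{rev}$. A word $w\in\Delta^*$ is *admissible* if it begins with $\triangleright$, ends with $\triangleleft$, and satisfies the following two conditions.

1. The symbols $\triangleright$ and $\triangleleft$ occur nowhere else. The word $w$ begins with $\triangleright\,u\,e$ for a closer $e$, and ends with $e'\,v\,\triangleleft$ for an opener $e'$. Each occurrence of $\#_i$ starts an occurrence of $c_i$.
2. There is no substring $p\,x\,c\,x^{rev}p'$ with $x\in\Delta^*$ such that $(p,c,p')$ is one of the following *forbidden triples*, where $d,d'\in\Delta$:
   - (i) $(d,\diamond,d')$, unless $d=d'\in\Gamma$, or $d=\bullet$ and $d'$ is a closer;
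   - (ii) $(d,c_i,d')$, unless $d=d'\in\Gamma$ or $d'=\diamond$;
   - (iii) $(p,c_i,\diamond)$ with $1\le|p|\le|\ell_i|+1$, unless $p$ is a suffix of $\triangleright\ell_i$ or of $\diamond\ell_i$.

For words that begin with $\triangleright$ and end with $\triangleleft$, Condition 1 concerns only windows of bounded length. It therefore amounts to avoiding a computable finite set of *forbidden words*.

*Claim.* An admissible word exists if and only if $v$ can be derived from $u$.

*Proof of Claim.* Given a derivation $u=u_0,u_1,\dots,u_m=v$ with rules $i_1,\dots,i_m$, let

$$w=\triangleright\,u_0\ \#_{i_1}\bullet u_1^{rev}\diamond u_1\ \cdots\ \#_{i_m}\bullet u_m^{rev}\diamond u_m\,\triangleleft.$$

Condition 1 holds. Reading outwards from an occurrence of $\diamond$, one sees pairs of equal letters of $\Gamma$, and then $\bullet$ opposite a closer. Reading outwards from an occurrence of $c_i$, one sees such pairs, and then the last letter of $\ell_i$ opposite $\diamond$, where $\ell_i$ is preceded by an opener. In both cases, the last pair consists of different symbols, so $x$ cannot extend across it. Hence Condition 2 holds.

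Conversely, let $w$ be admissible. A *block* is an occurrence of an opener, followed by a word $u'\in\Gamma^*$ and a closer. We call $u'$ its *content*. The word $w$ starts with a block of content $u$.

Consider a block of content $u'$ that ends in $\#_i$. Extend this occurrence of $c_i$ to $xc_ix^{rev}$, with $x\in\Gamma^*$ as long as possible. Both neighbouring symbols exist, because of the end markers. By (ii), the right neighbour is $\diamond$. By (iii), $x$ is preceded by $\triangleright\ell_i$ or $\diamond\ell_i$. So $u'=\ell_ix$, and the $\diamond$ just found is preceded by $\bullet(xr_i)^{rev}$.

Extend maximally around this $\diamond$ in the same way. By (i), it starts a block of content $xr_i$, which is derived from $u'$ in one step. Repeating this argument, we reach a block that ends in $\triangleleft$. By Condition 1, its content is $v$. ∎ *(Claim.)*

Now let $\Delta=\{d_1,\dots,d_n\}$ with $d_1=\triangleright$, and define

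$$\langle d_{i_1}\cdots d_{i_m}\rangle=a\,b^{i_1}a\,b^{i_2}a\cdots b^{i_m}a,\qquad\langle\varepsilon\rangle=a.$$

Then $\langle x^{rev}\rangle=\langle x\rangle^{rev}$. We use filters that catch the words with any of the following features:

- a prefix $b$ or $abb$, a suffix $a$, $ab$, or $bbb$, or a substring $aa$ or $b^{n+1}$;
- a suffix $\langle d\rangle bb$ with $d\in\Delta\setminus\{\triangleleft\}$;
- a substring $\langle s\rangle$, for a forbidden word $s$;
- a substring $\langle pcp'\rangle$, or a substring in $L(\langle p\rangle\,y\,\langle c\rangle\,y^{rev}\langle p'\rangle)$, for a forbidden triple $(p,c,p')$ and an ordinary variable $y$.

The non-empty words that escape the first item are exactly the words $\langle w\rangle bb$ in which $w$ begins with $\triangleright$. The second item forces $w$ to end with $\triangleleft$.

Every substring of $\langle w\rangle bb$ that begins and ends with $a$ is the code of a substring of $w$. Hence the third item expresses Condition 1. The two alternatives in the fourth item express Condition 2 for empty and non-empty $x$, respectively.

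Thus the non-empty words caught by no filter are precisely the words $\langle w\rangle bb$ with $w$ admissible. Each of these begins with $a$, ends with $b$, and does not contain $aa$. Together with the claim, this proves the lemma. ∎
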